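# How Much Can Two Uninformative Levels Reveal Together? A Square-Root Law for the Multilevel Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multilevel stochastic block model, the inter-organizational and inter-individual networks may jointly reveal blocks that neither reveals alone. We determine how far this effect can go in sparse networks. Let every organization have $m$ members, and suppose that the two levels, taken separately, are uninformative up to mean degrees $D_O$ and $D_I$. We prove that the pair is uninformative whenever its mean degrees satisfy $d_O\le c\sqrt{D_O}$ and $d_I\le c\sqrt{D_I/m}$. The constant $c$ is universal, so it does not depend on the numbers of blocks, the connection patterns or the dependence between the levels. Both conditions are sharp up to a constant factor: if either is exceeded by that factor, some model becomes informative, however small the other degree is. With large organizations, two levels that are useless at degree $D$ can thus be jointly informative at degree $\varepsilon$, for any $D$ and $\varepsilon$. For the recovery of almost all memberships, the gain is at most additive. The main tool is a new information inequality.

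*Keywords:* Multilevel network, Stochastic block model, Weak recovery, Information inequality

## 1 Introduction

A multilevel network records the links between individuals, the links between organizations, and the organization of each individual. Chabert-Liddell et al. (2021) model such data by two stochastic block models (SBMs), the block of an individual being drawn according to the block of its organization. For this multilevel SBM (MLVSBM), they report simulations in which a separate analysis fails on both levels while the joint analysis succeeds.

We ask how extreme this phenomenon can be. Suppose that each level, on its own, says nothing about the blocks even at mean degree $D$. How small can the mean degree be when the two levels together say something?

The natural guess is $D/2$, since two networks of degree $D/2$ have as many links as one of degree $D$. We show that the answer is of order $\sqrt{D/m}$, where $m$ is the size of the organizations.

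**Our contribution.** Proposition 1 gives a region of degrees in which no MLVSBM is informative, knowing only that each level is uninformative at some larger degree. Proposition 2 shows that this region is optimal up to a universal constant, simultaneously in both degrees, both single-level thresholds and $m$. Proposition 3 shows that the additive guess is a valid bound when almost all memberships must be recovered. Proposition 4 is the inequality that makes the first result independent of the numbers of blocks.

**Related works.** Sharp thresholds for several networks are known in models with two symmetric blocks. When the layers share their blocks, the signal-to-noise ratios add up (Ma and Nandy, 2021; Chatterjee et al., 2022). Yang et al. (2024) and Gong et al. (2026) treat layers with correlated binary labels. To our knowledge, neither an unbounded gain from two levels nor a bound valid for all block structures was known.

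The closest antecedent of Proposition 2 is due to Kireeva and Mourrat (2023). They show that two different channels can share more information than either shares with a copy of itself, which is impossible for Gaussian channels. They deduce that a mutual information arising in the sparse SBM is not concave. Here an effect of this kind moves the recovery threshold by an arbitrary factor.

The closest antecedent of Proposition 1 is due to Gerencsér and Harangi (2017). For a factor of i.i.d. process on the $D$-regular tree, they show that the normalized mutual information of two vertices at distance $k$ is at most of order $(D-1)^{-k/2}$, and that this is sharp. Their bound concerns two vertices of a single process. We need a one-step contraction that can be composed across two different kernels and across the branching of a tree.

Several ingredients are borrowed. The reduction to a tree follows Mossel et al. (2015). Lemma 3 is a counterpart of the entropy inequalities for random regular graphs (Backhausz and Szegedy, 2018). Proposition 4 uses the copy construction of Zhang and Yeung (1998); see also Dougherty et al. (2011). The functional in Appendix B is modelled on real interpolation norms (Bergh and Löfström, 1976). The test in Appendix C is a first-moment test, as in Banks et al. (2016).

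**Outline of the paper.** Section 2 defines the model and Section 3 states the results. Section 4 describes the networks that attain the bound, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 The sparse multilevel stochastic block model

**Model.** There are $n$ organizations with $m\ge1$ individuals each, and the affiliations are known. The blocks $Z^O_u$ of the organizations are i.i.d. with law $\pi^O$ on a finite set. Given these, the individuals receive independent blocks in another finite set, a member of organization $u$ falling in block $k$ with probability $\gamma_{kZ^O_u}$. We set $\pi^I=\gamma\pi^O$. Given the collection $\mathbf Z$ of all blocks, the undirected links are independent, with

$$\mathbb P(X^O_{uv}=1\mid \mathbf Z)=\frac{d_O}{n}K^O_{Z^O_uZ^O_v},\qquad \mathbb P(X^I_{ii'}=1\mid \mathbf Z)=\frac{d_I}{nm}K^I_{Z^I_iZ^I_{i'}} .$$

The kernels $K^O$ and $K^I$ are symmetric and nonnegative, and they satisfy

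$$K^O\pi^O=\mathbf 1,\qquad K^I\pi^I=\mathbf 1. \tag{1}$$

Thus $d_O$ and $d_I$ are the asymptotic mean degrees. We call $(\pi^O,\gamma,K^O,K^I)$ the *shape* of the model. All parameters are fixed as $n\to\infty$.

*Remark.* Condition (1) says that all blocks of a level have the same mean degree. Otherwise the degrees are informative at every density, and our question does not arise.

**Silence.** The *label* $Z_u$ of organization $u$ is the list formed by its block and the blocks of its members. The labels are i.i.d., with a law $\pi$ whose entropy we denote by $H$. Let $\mathbf X$ be $X^O$, $X^I$ or the pair $(X^O,X^I)$. We say that $\mathbf X$ is *silent* if

$$I(Z_1,Z_2;\mathbf X)\longrightarrow 0\qquad(n\to\infty).$$

Suppose that $\mathbf X$ is silent, and consider any clustering computed from it with a bounded number of groups. By Chebyshev's inequality under the posterior, its contingency table with the true blocks is asymptotically a product. It is therefore no better than chance, for instance in terms of the Adjusted Rand Index (ARI). Since links can be deleted at random, a level that is silent at degree $D$ is silent at every smaller degree.

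*Remark.* The affiliations remain available when $X^I$ is used alone. The gains below are therefore due to the second network, and not merely to the pooling of colleagues.

## 3 Joint recovery from two silent levels

### 3.1 The square-root law

**Proposition 1.** *Consider any shape and any $m\ge 1$. Suppose that $X^O$ is silent at degree $D_O>0$ and that $X^I$ is silent at degree $D_I>0$. Then $(X^O,X^I)$ is silent whenever*

$$d_O\le 10^{-6}\sqrt{D_O}\qquad\text{and}\qquad d_I\le 10^{-6}\sqrt{D_I/m}.$$

**Proposition 2.** *Let $m\ge1$, $D_O,D_I\ge1$ and $d_O,d_I>0$ satisfy*

$$d_O\ge 200\sqrt{D_O}\qquad\text{or}\qquad d_I\ge 200\sqrt{D_I/m}.$$

*There is a shape, with $\pi^O$ uniform and $\gamma$ the identity, such that:*

1. *$X^O$ is silent at degree $D_O$ and $X^I$ is silent at degree $D_I$;*
2. *at degrees $(d_O,d_I)$, we have $\liminf_n I(Z_1,Z_2;X^O,X^I)>0$, and the expected ARI of a posterior draw has a positive lower limit on both levels.*

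These propositions are proved in Appendices B and C. Let $d^*(D,m)$ be the infimum of the $d$ for which some shape has both levels silent at degree $D$ while the pair is not silent at degrees $(d,d)$. Then, for all $D\ge1$ and $m\ge1$,

$$10^{-6}\sqrt{D/m}\ \le\ d^*(D,m)\ \le\ 200\sqrt{D/m}.$$

For $m=1$, which covers multiplex networks, the largest possible saving in degree is thus a factor of order $\sqrt D$. For $m\ge 4\cdot10^4D/\varepsilon^2$, mean degree $\varepsilon$ on both levels can suffice. Moreover, in Proposition 2 one of the two degrees is arbitrary, so a level with very few links may be enough to make the other one informative.

### 3.2 Recovering almost all memberships

**Proposition 3.** *If $X^O$ is silent at degree $D_O$ and $X^I$ is silent at degree $D_I$, then at any degrees $(d_O,d_I)$,*

$$\limsup_{n}\frac1n I(\mathbf Z;X^O,X^I)\le\Big(\frac{d_O}{D_O}+\frac{d_I}{D_I}\Big)H .$$

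The proof is in Appendix D. Suppose that $H>0$. By Fano's inequality, recovering both clusterings with $o(n)$ errors, up to label switching, requires $d_O/D_O+d_I/D_I\ge1$.

### 3.3 An information inequality

Let $Z\sim\pi$. A *view* is the output of a channel from $Z$ to a countable set. Views that appear in the same mutual information are drawn independently given $Z$, even when they use the same channel. We write $h(U)=I(U;Z)$ and

$$\phi_V(x)=\sup\{I(V;U):\ U\text{ a view with } h(U)\le x\}.$$

This is the information bottleneck function of $V$ (Witsenhausen and Wyner, 1975; Tishby et al., 1999).

**Proposition 4.** *For any views $V$, $B$ and $C$,*

$$\sqrt{I(V;B)+I(V;C)}\ \le\ \sqrt{I(V;B,C)}+\sqrt{\phi_V\big(I(B;C)\big)} .$$

The proof is in Appendix E and uses no other result of the paper. In words, if $B$ and $C$ are substantially redundant about $V$, then much of what they say about $V$ can be had from a view of cost $I(B;C)$. This cost may be far below $h(B)$ and $h(C)$.

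## 4 Networks attaining the bound

The *rate* of a level is the mean number of its links per organization, namely $d_O$ or $md_I$. Both square-root conditions compare a rate with the square root of a silent rate, $D_O$ or $mD_I$.

In the setting of Proposition 2, choose a level that satisfies its degree condition and call it the *collecting* level. Its rate $a$ and its required silent rate $\Lambda\ge1$ satisfy $a\ge200\sqrt\Lambda$. The other level is the *checking* level, with rate $a'>0$ and required silent rate $\Lambda'$.

**Blocks.** Put $L=100\lceil\Lambda\rceil$ and choose an integer $N_0\ge4$ with

$$2^{3-N_0}\Lambda'^2e^{\Lambda'}<1. \tag{2}$$

For a large integer $r$, let $k_t=L^t$ and $N=N_0k_r$. A block is a list of binary matrices

$$z=(M^0,\dots,M^r),\qquad M^t\in\mathbb F_2^{\,k_t\times N}.$$

Organizations receive uniform blocks and individuals copy the block of their organization. We may therefore identify labels with blocks.

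**Collecting level.** A *mark* $\omega$ consists of a uniform direction and of independent matrices $R^t\in\mathbb F_2^{k_t\times k_{t+1}}$, $0\le t<r$, each uniform among those of rank $k_t$. If the direction is from $z$ to $z'$, set

$$K_\omega(z,z')=\prod_{t<r}2^{k_tN}\,\mathbf 1\{M^t=R^tM'^{\,t+1}\}.$$

For the other direction, exchange $z$ and $z'$. The average of $K_\omega$ over either argument is $1$. The kernel of the level is $K=\mathbb E_\omega K_\omega$, which is symmetric and satisfies (1).

**Checking level.** Let $q_\perp$ be the probability that two independent uniform $k_r\times N$ matrices of full rank have orthogonal row spaces. Set

$$K'(z,z')=\begin{cases}q_\perp^{-1}\,\mathbf 1\{M^r(M'^{\,r})^{\mathsf T}=0\}&\text{if } M^r \text{ and } M'^{\,r}\text{ have full rank},\\ 1&\text{otherwise.}\end{cases}$$

This kernel is also symmetric and satisfies (1).

The following informal count guides the proof. Each level alone imposes constraints that are easy to meet: $M^{t+1}$ has room for $L$ incoming matrices, and $M^r$ can be orthogonal to about $N_0$ others. Together they behave differently. The collecting level places about $(a/2)^r$ of the vectors $M^0_v$ in the row space of $M_u^r$. One checking link then imposes about $(a/2)^{2r}$ orthogonality relations on these vectors, which have only $N_0L^r$ bits each. When $a^2$ exceeds a constant multiple of $L$ and $r$ is large, a network without blocks cannot satisfy so many relations.

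## 5 Discussion

The failure of two separate analyses, even by a wide margin, says little about the joint analysis. The margin that guarantees joint failure is given by a square root, and it grows with the size of the organizations.

These results concern the whole class of MLVSBMs. The shapes of Section 4 have a very large number of blocks, and we do not claim that such gains occur with a few blocks or can be reached by an efficient algorithm. We have not optimized the constants. We have also taken organizations of equal size. The quantity that replaces $m$ for heavy-tailed sizes remains to be identified.

## Appendix A. Two lemmas on silence

**Notation.** Let $\nu=1$ for the inter-organizational level and $\nu=m$ for the inter-individual level. Two organizations $u\ne v$ share $\nu^2$ dyads of the level, indexed by *ports* $(s,t)\in\{1,\dots,\nu\}^2$. At rate $a$, such a dyad is a link with probability $aK_{st}(Z_u,Z_v)/(n\nu^2)$, where $K_{st}$ is the relevant entry of the kernel. We have

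$$K_{st}(z,z')=K_{ts}(z',z),\qquad \sum_{z'}K_{st}(z,z')\pi(z')=1. \tag{A.1}$$

The inter-individual level also has $O(n)$ dyads between colleagues. We write $\mathbb Q$ for the law obtained by replacing both kernels by $1$. Under $\mathbb Q$, the levels are independent Erdős–Rényi graphs.

**Lemma 1.** *There is a constant $c_0$, independent of $n$, such that for large $n$*

$$\mathrm{KL}(\mathbb P_{\mathbf X}\|\mathbb Q_{\mathbf X})\le c_0\big(n\,I(Z_1,Z_2;\mathbf X)+1\big).$$

*Proof.* Order the dyads. Let $q_e=O(1/n)$ be the probability of the link $e$ under $\mathbb Q$, and let $q_eK_e$ be its probability under $\mathbb P$ given $\mathbf Z$. By the chain rule, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality, the divergence is at most

$$\sum_e 2q_e\,\mathbb E\big(\mathbb E[K_e\mid \mathbf X_{<e}]-1\big)^2\le\sum_e 2q_e\,\mathbb E\big(\mathbb E[K_e\mid \mathbf X]-1\big)^2 .$$

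Dyads between colleagues contribute $O(1)$ in total. For the others $\mathbb EK_e=1$, so Pinsker's inequality bounds the last expectation by a constant times $I(Z_1,Z_2;\mathbf X)$. ∎

**The limiting tree.** The root has label $Z\sim\pi$. For each observed level, of rate $a$, a vertex with label $z$ has $\mathrm{Poisson}(a)$ children. Each child independently receives uniform ports $(s,t)$ and a label with law $K_{st}(z,\cdot)\pi(\cdot)$. Let $W_\ell$ be the view of $Z$ consisting of the tree to depth $\ell$, the levels and ports of its links, and the labels at depth $\ell$.

We use the usual local approximation (see Bollobás et al., 2007), which follows from the Poisson approximation of binomial variables. For fixed $\ell$, the labelled ball of radius $\ell$ around an organization converges in total variation to this tree. With probability tending to one, it contains no link between colleagues. The balls around two given organizations are asymptotically disjoint and independent, so the empirical distribution of the balls converges in probability.

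**Lemma 2.** *For every $\ell\ge1$, we have $\limsup_n I(Z_1,Z_2;\mathbf X)\le 2h(W_\ell)$.*

*Proof.* Reveal $\mathbf X$, the label $Z_2$, and the labels of all organizations at distance at least $\ell$ from organization $1$. With probability tending to one, these include organization $2$ and the ball is a tree. The number of hidden labels is bounded in probability.

The posterior of the hidden labels is proportional to their prior, times the kernel factors of the links of the ball, times the factors of the absent links. For a hidden organization with label $z$, the absent links of one level towards the revealed organizations $v$ contribute

$$\exp\Big(-\frac a{n\nu^2}\sum_{v,s,t}K_{st}(z,Z_v)+o_{\mathbb P}(1)\Big)=e^{-a+o_{\mathbb P}(1)}.$$

This holds uniformly in $z$, by (A.1) and the law of large numbers. Absent links among or within hidden organizations contribute $1+o_{\mathbb P}(1)$. The posterior of $Z_1$ is therefore within $o_{\mathbb P}(1)$ of the posterior on the tree, and $\limsup_n I(Z_1;\mathbf X,Z_2)\le h(W_\ell)$. Finally, the chain rule and symmetry give $I(Z_1,Z_2;\mathbf X)\le2I(Z_1;\mathbf X,Z_2)$. ∎

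## Appendix B. Proof of Proposition 1

We may assume $H>0$. We construct a functional on views that decreases geometrically along the sequence $(W_\ell)$.

**Notation.** Let $Y^j$ denote $j$ conditionally independent copies of the view $Y$, and put $\rho_Y(j)=I(Y^j;Y^j)$. By our convention, this involves $2j$ copies in all.

The function $\phi_V$ is nondecreasing and satisfies $\phi_V(x)\le\min(x,H)$. Erasing $U$ with probability $1-1/\tau$ divides both $h(U)$ and $I(V;U)$ by $\tau$. Hence

$$\phi_V(\tau x)\le\tau\phi_V(x)\qquad(\tau\ge1). \tag{B.1}$$

It follows that $\phi_V$ and $f_V=\sqrt{\phi_V}$ are subadditive. Define

$$\|V\|=\int_0^\infty f_V(x)\,x^{-5/4}\,dx<\infty .$$

Replacing $f_V(x)$ by $f_V(\tau x)$ multiplies the integral by $\tau^{1/4}$. Since $\int_y^{4y}x^{-5/4}dx\ge y^{-1/4}$, we also have

$$\sum_{k\ge0}2^{-k/2}f_V(4^ky)\le y^{1/4}\|V\|\qquad(y\ge0). \tag{B.2}$$

For a given level, let $\mathsf KU$ be the view $U$ seen across one link. That is, draw uniform ports $(s,t)$ and $Z'\sim K_{st}(Z,\cdot)\pi(\cdot)$, then output $(s,t)$ and the view $U$ of $Z'$. By (A.1), the ports are independent of $Z$, and $(s,t,Z,Z')$ has the law of $(t,s,Z',Z)$. Consequently

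$$I(\mathsf KV;U)=I(V;\mathsf KU),\qquad h(\mathsf KU)\le h(U). \tag{B.3}$$

The next lemma is the only place where the hypothesis of silence is used.

**Lemma 3.** *Suppose that the level is silent at rate $\Lambda$. For every view $U$, we have $\rho_{\mathsf KU}(j)\le 4j\,h(U)/\Lambda$ if $j\le\Lambda/4$, and $\rho_{\mathsf KU}(j)\le j\,h(U)$ for all $j$.*

*Proof.* Put $Y=\mathsf KU$. The second bound follows from $\rho_Y(j)\le h(Y^j)\le jh(Y)$ and (B.3). For the first, let

$$\Psi(j)=\mathrm{KL}\big(P_{Y^j}\,\|\,P_Y^{\otimes j}\big)=\sum_{i<j}I(Y;Y^i).$$

Extended by linear interpolation, $\Psi$ is convex and $\Psi(0)=0$.

Let $\mathbf X$ be the level at rate $\Lambda$. Split the organizations into two sets $\mathcal O_1$ and $\mathcal O_2$ of size $n/2+O(1)$. For each $v\in\mathcal O_2$, independently draw the view $U_v$ of $Z_v$, and let $\mathbf U$ be the collection of these views. Lemma 1 gives

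$$\mathrm{KL}(\mathbb P_{\mathbf X,\mathbf U}\|\mathbb Q_{\mathbf X}\otimes\mathbb P_{\mathbf U})=\mathrm{KL}(\mathbb P_{\mathbf X}\|\mathbb Q_{\mathbf X})+I(\mathbf X;\mathbf U)\le \frac n2h(U)+o(n). \tag{B.4}$$

For $u\in\mathcal O_1$, let $\xi_u$ be the multiset of the triples $(s,t,U_v)$ over the links from $u$ to $\mathcal O_2$. The empirical law of the $(Z_v,U_v)$ converges in total variation. Poisson approximation then gives two limits.

- Under $\mathbb P$, the law of $\xi_u$ converges in total variation to that of a multiset $\xi$ of $\mathrm{Poisson}(\Lambda/2)$ copies of $Y$, all drawn from the same $Z$.
- Under $\mathbb Q_{\mathbf X}\otimes\mathbb P_{\mathbf U}$, the $\xi_u$ are i.i.d. given $\mathbf U$. Their conditional law converges in total variation, in probability, to that of a multiset $\xi^\circ$ of $\mathrm{Poisson}(\Lambda/2)$ independent draws from $P_Y$.

Let $F$ be a bounded function. Apply the Donsker–Varadhan inequality to $\sum_{u\in\mathcal O_1}F(\xi_u)$, conditionally on $\mathbf U$. It shows that the left side of (B.4) is at least

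$$\frac n2\Big(\mathbb EF(\xi)-\log\mathbb Ee^{F(\xi^\circ)}\Big)-o(n).$$

Letting $n\to\infty$ and taking the supremum over $F$ yields $\mathrm{KL}(P_\xi\|P_{\xi^\circ})\le h(U)$. By exchangeability, this divergence equals $\mathbb E\Psi(\mathrm{Poisson}(\Lambda/2))$, which is at least $\Psi(\Lambda/2)$. For $2j\le\Lambda/2$, convexity now gives $\rho_Y(j)\le\Psi(2j)\le4jh(U)/\Lambda$. ∎

**Lemma 4.** *For any views $V$ and $Y$,*

$$\sqrt{I(V;Y)}\le\sum_{k\ge0}2^{-(k+1)/2}f_V\big(\rho_Y(2^k)\big).$$

*Proof.* Put $G(j)=I(V;Y^j)\le H$. Apply Proposition 4 with $B$ and $C$ two copies of $Y^j$, and divide by $\sqrt{2j}$. This gives

$$\sqrt{G(j)/j}\le\sqrt{G(2j)/(2j)}+(2j)^{-1/2}f_V(\rho_Y(j)).$$

Sum over $j=1,2,4,\dots$ and use $G(j)/j\to0$. ∎

**Lemma 5 (crossing a link).** *If the level is silent at rate $\Lambda$, then $\|\mathsf KV\|\le13\Lambda^{-1/4}\|V\|$ for every view $V$.*

*Proof.* Let $h(U)\le x$. By (B.3), we may bound $I(\mathsf KV;U)$ by applying Lemma 4 to $Y=\mathsf KU$ and then Lemma 3. Taking the supremum over $U$, we obtain

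$$f_{\mathsf KV}(x)\le\sum_{k\ge0:\ 2^k\le\Lambda/4}2^{-(k+1)/2}f_V(2^{k+2}x/\Lambda)+\sum_{k\ge0:\ 2^k>\Lambda/4}2^{-(k+1)/2}f_V(2^kx).$$

Integrate against $x^{-5/4}dx$. Each sum becomes a geometric series of ratio $2^{-1/4}$ and contributes at most

$$\frac{2^{-1/2}(4/\Lambda)^{1/4}}{1-2^{-1/4}}\,\|V\|\le6.3\,\Lambda^{-1/4}\|V\| .\qquad∎$$

**Lemma 6 (merging branches).** *Let $W$ consist of two lists. The $i$-th list contains $\mathrm{Poisson}(a_i)$ copies of a view $V_i$, the two lengths being independent of each other and of $Z$. Then*

$$\|W\|\le14\sigma,\qquad\text{where }\ \sigma=\sqrt{a_1}\|V_1\|+\sqrt{a_2}\|V_2\| .$$

*Proof.* We first claim that, for every view $Y$,

$$I(W;Y)\le\sum_ia_i\,I(V_i;Y,W). \tag{B.5}$$

Condition on the lengths and use the chain rule. The term of each entry is at most its mutual information with $Y$ and all the other entries together. The identity $\mathbb E[J\psi(J-1)]=a_i\mathbb E\psi(J)$, valid for $J\sim\mathrm{Poisson}(a_i)$, then gives (B.5).

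Next we bound $\kappa=\sup_{j\ge1}\rho_W(j)/j^2$, which is at most $H$. Lemma 4 and (B.2) give

$$\sqrt{I(V_i;W^{2j})}\le\sum_{k\ge0}2^{-(k+1)/2}f_{V_i}(4^{k+1}j^2\kappa)\le j^{1/2}\kappa^{1/4}\|V_i\| .$$

The view $W^j$ is equivalent to two Poisson lists with means $ja_i$. Applying (B.5) to it yields

$$\rho_W(j)\le j\sum_ia_iI(V_i;W^{2j})\le j^2\sqrt\kappa\,\sigma^2 .$$

Hence $\kappa^{1/4}\le\sigma$.

Finally, let $h(U)\le x$. Adding $U^j$ to one side of a mutual information between views increases it by at most $h(U^j)\le jx$. Therefore $\rho_{(U,W)}(j)\le2jx+j^2\kappa$. Lemma 4, the subadditivity of $f_{V_i}$ and (B.2) give

$$\sqrt{I(V_i;U,W)}\le\sum_{k\ge1}2^{-k/2}f_{V_i}(2^kx)+\sigma\|V_i\| .$$

Insert this in (B.5) with $Y=U$, and recall that $f_W(x)\le\sqrt x$. We obtain

$$f_W(x)\le\sum_i\sqrt{a_i}\sum_{k\ge1}2^{-k/2}f_{V_i}(2^kx)+\min(\sigma^2,\sqrt x).$$

Against $x^{-5/4}dx$, the first term integrates to $\sigma\sum_{k\ge1}2^{-k/4}\le6\sigma$ and the second to $8\sigma$. ∎

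**Conclusion.** We have $W_0=Z$. The view $W_{\ell+1}$ consists of $\mathrm{Poisson}(d_O)$ copies of $\mathsf K^OW_\ell$ and $\mathrm{Poisson}(md_I)$ copies of $\mathsf K^IW_\ell$. Lemmas 5 and 6 and the assumption on the degrees give

$$\|W_{\ell+1}\|\le182\left(\frac{\sqrt{d_O}}{D_O^{1/4}}+\frac{\sqrt{md_I}}{(mD_I)^{1/4}}\right)\|W_\ell\|\le\frac12\|W_\ell\| .$$

For $x\ge H$, the choice $U=Z$ shows that $\phi_V(x)=h(V)$. Thus $\|V\|\ge4H^{-1/4}\sqrt{h(V)}$, and $h(W_\ell)\to0$. By Lemma 2, the pair is silent. ∎

## Appendix C. Proof of Proposition 2

We use the shape of Section 4. Since $\gamma$ is the identity, the kernels do not depend on the ports, which we omit. By Lemma 2, a level is silent as soon as $\inf_\ell h(W_\ell)=0$ on its own tree.

### C.1 The checking level is silent at rate $\Lambda'$

Write $k=k_r$. Let $\beta(j)$ be the probability that a uniform $k\times j$ binary matrix has rank $k$. It is nondecreasing in $j$ and at least $1-2^{k-j}$. Moreover,

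$$q_\perp=2^{-k^2}\beta(N-k)/\beta(N)\le2^{-k^2}.$$

Take $j<N_0$ blocks $z_1,\dots,z_j$. Suppose that $j'$ of them have a last matrix of full rank. The rows of these $j'$ matrices span a space of dimension $b\le kj'$. Then

$$\mathbb E\prod_{i\le j}K'(Z,z_i)\ge q_\perp^{-j'}2^{-kb}\beta(N-b)\ge1-2^{k(j+1-N_0)}\ge1-2^{j+1-N_0}. \tag{C.1}$$

The final bound is trivially true for $j\ge N_0$.

Consider a vertex at odd depth with $c$ children, and put $\varepsilon_c=\min(1,2^{c+2-N_0})$. Apply (C.1) with $j=c+1$. Given the label of the vertex's parent, the labels of its children have density at least $1-\varepsilon_c$ with respect to $\pi^{\otimes c}$.

We can therefore generate the labels at even depths as follows. Declare each odd vertex *open* with probability $\varepsilon_c$, independently. The children of a closed vertex receive fresh uniform labels, and those of an open vertex are drawn from the residual law.

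The even vertices joined to the root through open vertices form a branching process. By (2), its mean offspring is

$$\Lambda'\,\mathbb E[c\,\varepsilon_c]\le \Lambda'2^{2-N_0}\,\mathbb E[c2^c]=2^{3-N_0}\Lambda'^2e^{\Lambda'}<1,$$

where $c\sim\mathrm{Poisson}(\Lambda')$. Condition on the tree and on the set of open vertices, which are independent of $Z$. If the branching process dies before depth $2\ell$, the labels at that depth are independent of $Z$. Hence $h(W_{2\ell})\to0$.

### C.2 The collecting level is silent at rate $\Lambda$

Generate each child by first drawing a mark $\omega$ and then a label with law $K_\omega(z,\cdot)\pi(\cdot)$. Reveal the marks, which can only add information. The marked tree is independent of $Z$. Call a child *incoming* if its link points to its parent, and *outgoing* otherwise.

**A linear recursion.** Given the marked tree, the likelihood of the labels at depth $\ell$ has a simple form as a function of the root label. It is proportional to the indicator that $vM^t$ takes its true value for all $t$ and all $v\in E^t_\ell$. Here $E^t_\ell\subset\mathbb F_2^{k_t}$ is a space of row vectors, $E^t_0=\mathbb F_2^{k_t}$, and

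$$E^t_{\ell+1}=\sum_{c\text{ incoming}}E^{t-1}_\ell(c)\,R^{t-1}_c\ +\sum_{c\text{ outgoing}}\{v:\ vR^t_c\in E^{t+1}_\ell(c)\}. \tag{C.2}$$

The first sum is absent for $t=0$ and the second for $t=r$.

This follows by induction on $\ell$. For an incoming child, substitute $M_c^{t-1}=R_c^{t-1}M^t$. For an outgoing child, $M_c^{t+1}$ is uniform among the solutions of $R_c^tM_c^{t+1}=M^t$. This system is compatible with the constraints from below exactly when $vM^t$ takes its true value for every $v$ in the displayed space. In that case, the number of solutions does not depend on $M^t$.

The recursion is monotone, so the spaces $E_\ell^t$ decrease to limits $E^t$. These limits are attained and satisfy (C.2). It suffices to show that they all vanish almost surely, because $h(W_\ell)\le H\,\mathbb P(E_\ell^t\ne0\text{ for some }t)$.

**Two inequalities.** Let $\theta_t=\dim E^t/k_t$ and $\mu_t=\mathbb E\theta_t$, with $\theta_{-1}=\mu_{-1}=0$. Let $p_t$ be the probability that the second sum in (C.2) is nonzero in the limit, so that $p_r=0$. When that sum is zero,

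$$\theta_t\le\Sigma_t:=\frac1L\sum_{c\text{ incoming}}\theta_{t-1}(c).$$

Since $\Lambda\le L/100$, this gives

$$\mu_t\le p_t+\mu_{t-1}/100. \tag{C.3}$$

The variable $L\Sigma_{t+1}$ is compound Poisson, with jumps in $[0,1]$ and mean at most $L\mu_t/100$. Chernoff's bound gives $\mathbb P(\Sigma_{t+1}>1/2)\le(e\mu_t/50)^{L/2}$. Hence

$$\mathbb P(\theta_{t+1}>1/2)\le p_{t+1}+(\mu_t/16)^{L/2}.$$

Now consider an outgoing child with $b=\dim E^{t+1}(c)\le k_{t+1}/2$. For $v\ne0$, the vector $vR_c^t$ is uniform among the nonzero vectors and independent of $E^{t+1}(c)$. The child therefore contributes a nonzero space with conditional probability at most

$$2^{k_t+b-k_{t+1}}\mathbf 1_{\{b\ge1\}}\le2^{-k_{t+1}/4}\,b\le k_{t+1}^{-2}\,\theta_{t+1}(c).$$

The last step uses $y^3\le2^{y/4}$ for $y\ge100$. Summing over the outgoing children gives, for $t<r$,

$$p_t\le\frac L{100}\Big(p_{t+1}+(\mu_t/16)^{L/2}+L^{-2t-2}\mu_{t+1}\Big). \tag{C.4}$$

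**Their only solution is zero.** We prove by downward induction on the integer $i\le r$ that

$$p_t\le L^{i-t}\qquad\text{for all }0\le t\le r. \tag{C.5}$$

This is trivial for $i=r$. Assume it for $i$, and put $s=\max(i,0)$ and $\eta=L^{i-s}\le1$. Then $p_{s+j}\le\eta L^{-j}$ for $j\ge0$. Also $\mu_s\le\eta$, because either $\eta=1$, or $s=0$ and $\mu_0\le p_0$. By (C.3) and induction on $j$, we get $\mu_{s+j}\le\eta16^{-j}$.

For $t=s+j$, each of the last two terms in the bracket of (C.4) is then at most $\eta L^{-j-2}$. Thus

$$p_{s+j}\le\frac L{100}\big(p_{s+j+1}+2\eta L^{-j-2}\big).$$

Starting from $p_r=0$ and descending in $j$, we obtain $p_{s+j}\le\eta L^{-j-1}$. This is (C.5) for $i-1$ when $t\ge s$. When $t<s$, the required bound is at least $1$ and holds trivially.

Letting $i\to-\infty$ gives $p_t=0$ for all $t$. Then (C.3) gives $\mu_t=0$ for all $t$, as required.

### C.3 The pair is not silent at rates $(a,a')$

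Let $g=\lceil\sqrt{2L}\rceil$ and $w=g^r$. Then

$$15\le g\le L/2,\qquad 8g\le168\sqrt\Lambda\le a,\qquad w^2\ge2^rL^r .$$

**A test.** We use only the links between distinct organizations. Given vectors $x=(x_u)\in(\mathbb F_2^N)^n$ and an orientation $o$ of the collecting links, define

$$S_u^0=\operatorname{span}(x_u),\qquad S_u^{t+1}=\sum_{v\to u}S_v^t .$$

Let $\Gamma(x,o)$ be the set of pairs $\{u,v\}$ such that $S^r_u$ and $S^r_v$ are orthogonal and both have dimension at least $w$. Let $\mathcal E$ be the event that there are at most $an$ collecting links and that some $(x,o)$ satisfies both of the following conditions:

- $|\Gamma(x,o)|\le2^{-w^2}n^2$;
- at least $a'n/16$ checking links join pairs in $\Gamma(x,o)$.

This event depends only on $(X^O,X^I)$.

**Under $\mathbb Q$.** Condition on a collecting level with at most $an$ links. There are at most $2^{(N+a)n}$ choices of $(x,o)$. For a choice that satisfies the first condition, the number of checking links in $\Gamma(x,o)$ is binomial with mean at most $a'n2^{-w^2}$. By Chernoff's bound,

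$$\mathbb Q(\mathcal E)\le2^{(N+a)n}\big(16e\,2^{-w^2}\big)^{a'n/16}.$$

We have $N=N_0L^r$ and $w^2\ge2^rL^r$, and $N_0$ does not depend on $r$. We now fix $r$ so large that $\mathbb Q(\mathcal E)\le e^{-n}$. Sections C.1 and C.2 hold for every $r$.

**Under $\mathbb P$.** Give each collecting link $uv$ a mark drawn with probability proportional to $K_\omega(Z_u,Z_v)$. Take $x_u=M_u^0$ and the orientation given by the marks. On the limiting marked tree, the root has $S^t=F^tM^t$, where

$$F^0=\mathbb F_2,\qquad F^{t+1}=\sum_{c\text{ incoming}}F^t(c)R_c^t .$$

The spaces $F^t$ depend only on the marked tree, so they are independent of the root label.

We claim that $\mathbb P(\dim F^t\ge g^t)\ge1/2$ for all $t\le r$. This holds for $t=0$. If it holds for $t$, the number of incoming children with $\dim F^t(c)\ge g^t$ is Poisson with mean at least $a/4\ge2g$. By Chebyshev's inequality, it is at least $g$ with probability at least $1-2/g$.

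Choose $g$ such children and, without looking at the $R_c^t$, a subspace of dimension $g^t$ in each $F^t(c)$. By a union bound over linear relations, their images under the $R_c^t$ fail to be in direct sum with probability at most $2^{g^{t+1}}/(2^{k_{t+1}}-1)<1/10$. As $1-2/g-1/10>1/2$, the claim follows.

The empirical law of the $(Z_u,S_u^r)$ converges in probability to the law of $(Z,S^r)$ at the root. Take two independent copies $(Z,S)$ and $(Z',S')$ of this pair. Let $\mathcal G$ be the event that $S$ and $S'$ are orthogonal and both have dimension at least $w$.

On $\mathcal G$, the space $F'^{\,r}$ has dimension at least $w$. Given such a space, $w$ linearly independent vectors in it are mapped by $M'^{\,r}$ to independent uniform vectors. Each is orthogonal to a given $S$ of dimension at least $w$ with probability at most $2^{-w}$. Hence $\mathbb P(\mathcal G)\le2^{-w^2}$. Since $|\Gamma|/n^2\to\mathbb P(\mathcal G)/2$ in probability, the first condition holds with probability tending to one.

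Conversely, $\mathcal G$ holds whenever $F^r$ and $F'^{\,r}$ have dimension at least $w$, the matrices $M^r$ and $M'^{\,r}$ have full rank, and $K'(Z,Z')>0$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal G}K'(Z,Z')]\ge\tfrac14\beta(N)^2\ge\tfrac14\big(\tfrac78\big)^2>\tfrac18 .$$

Given the labels and the marked collecting level, the number of checking links in $\Gamma$ is a sum of independent Bernoulli variables. Its mean is

$$\frac{a'n}2\Big(\mathbb E[\mathbf 1_{\mathcal G}K'(Z,Z')]+o_{\mathbb P}(1)\Big).$$

So the second condition also holds with probability tending to one. The number of collecting links is $an/2+o_{\mathbb P}(n)$, and we conclude that $\mathbb P(\mathcal E)\to1$.

With $\mathbf X=(X^O,X^I)$, data processing gives

$$\mathrm{KL}(\mathbb P_{\mathbf X}\|\mathbb Q_{\mathbf X})\ge n\,\mathbb P(\mathcal E)-\log2 .$$

By Lemma 1, $\liminf_nI(Z_1,Z_2;\mathbf X)>0$.

### C.4 The Adjusted Rand Index

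Let $Q$ be the number of blocks and let $\widehat{\mathbf Z}$ be a posterior draw. Let $T$ be the normalized contingency table of $\mathbf Z$ and $\widehat{\mathbf Z}$, which is the same on both levels. Since $\chi^2\ge\mathrm{KL}$,

$$\mathbb E(\operatorname{tr}T)^2=\mathbb E\sum_{z,z'}\mathbb P(Z_1=z,Z_2=z'\mid\mathbf X)^2+o(1)\ge\frac{1+I(Z_1,Z_2;\mathbf X)}{Q^2}+o(1).$$

Thus $T$ does not converge in probability to the uniform table along any subsequence. Both of its margins converge to the uniform law, so

$$\mathrm{ARI}=\frac{\sum_{z,z'}(T_{zz'}-Q^{-2})^2}{Q^{-1}-Q^{-2}}+o_{\mathbb P}(1).$$

The ARI is bounded, and therefore $\liminf_n\mathbb E\,\mathrm{ARI}>0$. ∎

## Appendix D. Proof of Proposition 3

Consider one level $\mathbf X$ at rate $a$. Let $\zeta=\mathbb E[K\log K]$, where the kernel of the level is evaluated at two independent blocks. We have

$$\mathrm{KL}\big(\mathrm{Ber}(qK)\|\mathrm{Ber}(q)\big)=q(K\log K-K+1)+O(q^2).$$

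Summing over the dyads gives

$$I(\mathbf Z;\mathbf X)+\mathrm{KL}(\mathbb P_{\mathbf X}\|\mathbb Q_{\mathbf X})=\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf X\mid\mathbf Z}\|\mathbb Q_{\mathbf X})=\frac{na\zeta}2+O(1).$$

At a silent rate $\Lambda$, Lemma 1 bounds the left side by $nH+o(n)$. Hence $\zeta\le2H/\Lambda$, and at rate $a$ we get $I(\mathbf Z;\mathbf X)\le nHa/\Lambda+O(1)$. The two levels are independent given $\mathbf Z$, so

$$I(\mathbf Z;X^O,X^I)\le I(\mathbf Z;X^O)+I(\mathbf Z;X^I),$$

which gives the result. ∎

## Appendix E. Proof of Proposition 4

Put $J=I(V;B,C)$, $\iota=I(B;C)$ and $\delta=I(V;B)+I(V;C)-J$. We may assume $\delta>0$. Clearly $\delta\le J$. For any variable $T$ with $I(T;B,C)<\infty$,

$$I(T;B)+I(T;C)-I(T;B,C)=\iota-I(B;C\mid T)\le\iota. \tag{E.1}$$

In particular $\delta\le\iota$. Let $s=\lceil2\iota/\delta\rceil\ge2$.

Given $(B,C)$, draw $T_1,\dots,T_s$ from the conditional law of $V$ given $(B,C)$, independently of each other and of $(Z,V)$. Let $T=(T_1,\dots,T_s)$ and $\Theta=\sum_iI(T_i;T_{<i})\le sJ$. By the chain rule,

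$$I(T;B)=\sum_iI(T_i;B,T_{<i})-\Theta\ge sI(V;B)-\Theta .$$

The same inequality holds for $C$. Conditional independence gives the equality $I(T;B,C)=sJ-\Theta$. Substituting these three relations in (E.1) yields

$$\Theta\ge s\delta-\iota\ge s\delta/2 .$$

Let $U=(T_1,\dots,T_{s-1})$. It is generated from $Z$ through $(B,C)$, so it is a view that is independent of $V$ given $Z$. The pair $(V,U)$ has the law of $(T_s,U)$. By exchangeability, the last term of $\Theta$ is the largest, so

$$I(V;U)\ge\Theta/s\ge\delta/2 .$$

On the other hand,

$$h(U)\le I(U;B,C)\le(s-1)J\le\frac{2J}{\delta}\,\iota .$$

Erase $U$ independently with probability $1-\delta/(2J)$. This gives a view $U'$ with $h(U')\le\iota$ and $I(V;U')\ge\delta^2/(4J)$. Hence $\delta\le2\sqrt{J\phi_V(\iota)}$, and

$$I(V;B)+I(V;C)=J+\delta\le\Big(\sqrt J+\sqrt{\phi_V(\iota)}\Big)^2 .\qquad∎$$
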